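\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Nearly Minimax Tracking at Every Node of a\\ Lossy Sensor Network with Reciprocal Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with bounded increments is measured in Gaussian noise by the nodes of a network whose links drop packets independently, with known probabilities. The probabilities are arbitrary, except that they are equal in the two directions of each link. A single estimator with packets of $O(\ln M)$ bits is shown to bring every node within a factor $O(M^{\varepsilon})$, for any fixed $\varepsilon>0$, of the minimax mean square error which that node could attain with unlimited packets. Here $M$ bounds the number of nodes, the ratio of signal range to noise, and the ratio of noise to signal increment. With $O(\ln^{3/2}M)$ bits the factor is $M^{o(1)}$. No acknowledgments, connectivity, mixing condition or lower bound on the reception probabilities are needed. The minimax error of each node is given, up to the same factor, by an explicit formula. Reciprocity cannot be dropped: in some networks with one-way links, fully known to the designer, every estimator with short packets loses a polynomial factor at some node.
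\end{abstract}

\section{Introduction}

Sensors that observe the same physical quantity can reduce their noise by pooling measurements. When the quantity drifts, the gain is limited, because distant data arrive late and packet losses delay them further. Each node thus has its own best accuracy, set by its position and by the quality of the links around it. Flooding all measurements attains this accuracy, but with packets that grow with the network.

Short packets are usually employed in one of two ways. Partial sums can be routed along fixed trees. This counts each measurement once, but it must wait for prescribed links: if $N$ nodes hear one another with probability $1/N$, flooding takes $O(\ln N)$ slots, while a prescribed link takes $N$ slots on average. Alternatively, each node can combine whatever it receives, as consensus filters do. This uses every link, but counts the same measurements many times.

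We ask whether short packets can give all nodes their own best accuracy at once. For independent losses with known probabilities and reciprocal links, we prove that they can, up to a subpolynomial factor. Up to this factor, the minimax mean square error of node $i$ is
\[
\min_{r\ge1}\Big\{\Delta^2(r-1)^2+\frac{\sigma^2}{r\,\nu_i(r)}\Big\},
\]
where $\Delta$ bounds the signal increments, $\sigma^2$ is the noise variance, and $\nu_i(r)$ is the median number of nodes that reach $i$ by flooding in $r$ slots. The best $r$ varies from node to node, and may be far below the time needed to cross the network. A fast computation of the network average would therefore not suffice. We also prove that the result fails for one-way links.

The estimator runs locally, but its tables are computed beforehand from the loss probabilities. The guarantee is asymptotic, and its constants are large.

\subsection{Related Work}

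We use the model of Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli~\cite{source}, who extended the filter of~\cite{jsac} to non-identical packet losses. Their filter minimizes the variance at each step under a contraction constraint, and is shown to have smaller variance than the average of the measurements of one neighborhood. Here the comparison is with all causal estimators. Section~\ref{sec:perf} shows that contractive linear filters can miss this benchmark by a polynomial factor.

Consensus estimators have been analyzed for a constant parameter as time tends to infinity~\cite{kar}. Finite-time bounds for averaging~\cite{boyd} and for tracking~\cite{shah} depend on a spectral gap. The duplicate-insensitive methods of Cohen~\cite{cohen} and of Mosk-Aoyama and Shah~\cite{mas} work at the speed of flooding. However, they need about $\delta^{-2}$ numbers for accuracy $\delta$, hence about $n$ numbers to match the mean of $n$ measurements. On fixed undirected graphs, local aggregation can be organized by sparse partitions~\cite{ap}, which rely on prescribed links. The benchmark of all data that can have reached a node was recently studied for hypothesis testing on a fixed graph in~\cite{carp}. We know of no earlier short-packet estimator that approaches this benchmark at every node for arbitrary symmetric loss probabilities.

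Our rule for shortening packet headers adapts the replacement of a sunflower by its core in the monotone circuit arguments of Razborov~\cite{raz} and Rossman~\cite{ross}. Our negative result uses neighbors that share unobserved predecessors. Dasaratha and He~\cite{dh} showed that this pattern obstructs agents who announce their beliefs, whereas we allow any encoding. Kuhn and Oshman~\cite{ko} proved bandwidth lower bounds for counting in directed networks of unknown topology. In our bound the network is known and the data are independent samples.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:stage} designs one fusion stage, and Section~\ref{sec:compose} composes stages by means of reciprocity. Section~\ref{sec:perf} proves the main theorem. Section~\ref{sec:oneway} treats one-way links, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the all-ones vector $\mathbf 1$. We put $x_+=\max(x,0)$. The letter $C$ denotes absolute constants that may change from line to line.

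\section{Problem Formulation}\label{sec:problem}

In slot $t=0,1,\dots$, node $i\in\{1,\dots,N\}$ measures $u_i(t)=d(t)+v_i(t)$, where the $v_i(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. It then broadcasts one packet of a fixed length, listens, and outputs an estimate $x_i(t)$. It receives the packet of node $j$ if $\phi_{ij}(t)=1$. The bits $\phi_{ij}(t)$ are independent over ordered pairs and slots, and independent of the noise. They have mean $p_{ij}=1-q_{ij}$, with $p_{ii}=1$.

A receiver knows who sent a packet, but a sender is not told who received it. Nodes share a clock, know the model parameters, and may use memory and private randomness.

For an integer $\kappa\ge1$, the links are \emph{$\kappa$-reciprocal} if $q_{ji}^{\kappa}\le q_{ij}$ for all $i,j$. That is, $\kappa$ attempts in one direction are at least as good as one attempt in the other. For $\kappa=1$ this says that $p_{ij}=p_{ji}$. The two directions still fail independently.

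Let $M$ be at least $N$, $\sigma/\Delta$ and a large absolute constant, and at least $\kappa$ when reciprocity is assumed. The signal is any sequence with
\[
|d(t)-d(t-1)|\le\Delta,\qquad |d(t)|\le M\sigma .
\]
The \emph{risk} of an estimator at node $i$ is
\[
R_i=\limsup_{t\to\infty}\ \sup_d\ \E\,(x_i(t)-d(t))^2 ,
\]
and $R_i^*$ is its infimum over all estimators, with no limit on the packets.

Node $j$ \emph{reaches} $i$ in $r$ given slots if a sequence of successful receptions, in increasing order of time, goes from $j$ to $i$. Let $n_i(r)\geq 1$ be the number of such nodes. Let $\nu_i(r)$ be the largest integer $n$ with $\Pr(n_i(r)\ge n)\ge1/2$, and define
\begin{equation}\label{eq:Psi}
\Psi_i=\min_{r\ge1}\Big\{\Delta^2(r-1)^2+\frac{\sigma^2}{r\,\nu_i(r)}\Big\}.
\end{equation}
Observe that $\sigma^2/M^2\le\Psi_i\le\sigma^2$.

\section{Distributed Fusion Stage}\label{sec:stage}

A stage floods the values of some nodes and averages them where enough of them meet. The flood must be restricted, so that no node is overloaded and no value enters too many averages. For this purpose each copy of a value carries a label, which lists the few unlikely receptions on which it depends. Reciprocity is not used in this section.

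Fix an integer $1\le J\le\sqrt{\ln M}$, and put
\begin{equation}\label{eq:par}
\begin{gathered}
\Gamma=M^{1/J}(\ln M)^{J^3},\qquad s=J^2,\qquad \lambda=\lceil150\,s\ln M\rceil,\\
L=\lambda\lceil M^{7/s}\rceil,\qquad \Lambda=((s+5)\lambda)^{s+1},\qquad K=\lceil M^{1/J}\rceil .
\end{gathered}
\end{equation}
Each of $K$, $L^J$ and $\Lambda^J$ is at most $\Gamma^C$. A stage is specified by a horizon $T\le M^4$, a threshold $\theta>0$, and a \emph{mass} $w_c$ for each node $c$. Each mass is either zero or at least $\theta/K$. Nodes of positive mass are called \emph{sources}.

\subsection{Labels}

Consider the graph with vertices $(i,t)$, $0\le t\le T$, where $t$ is the \emph{layer}. It has $L$ parallel edges from $(j,t-1)$ to $(i,t)$, for all $i,j$. For such an edge $e$, put $p_e=p_{ij}$ and $\omega_e=p_e/\lambda$.

A \emph{label} is a sequence of at most $s+1$ edges in strictly increasing layers. It need not be a path. The prefixes of a label include the label itself and the empty label $\varnothing$. We write $Pe$ for $P$ followed by $e$. For a set $\cC$ of labels define, by downward recursion on the length,
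\[
V_\cC(P)=1_{\{P\in\cC\}}+\sum_e\omega_eV_\cC(Pe),\qquad
h_\cC(P)=\min\Big\{1,\ 1_{\{P\in\cC\}}+\sum_e\omega_eh_\cC(Pe)\Big\},
\]
where the sums run over the edges for which $Pe$ is a label. Thus $V_\cC(\varnothing)=\sum_{S\in\cC}\prod_{e\in S}\omega_e$.

We call $P$ \emph{sure} for $\cC$ if $h_\cC(P)=1$. Let $\red\cC$ be the set of sure labels that have no sure proper prefix. Every member of $\cC$ has exactly one prefix in $\red\cC$.

Suppose that a bit $\xi(Q)$ is attached to each nonempty label $Q$. We say that $P$ \emph{leads to} $S$ if $P$ is a prefix of $S$, and $\xi(Q)=1$ for all prefixes $Q$ of $S$ that are longer than $P$.

\begin{lemma}\label{lem:label}
Let $\cC$ be a set of labels.
\begin{itemize}
\item[(i)] If $\cF\subseteq\red\cC$, then $h_\cF=V_\cF\le1$.
\item[(ii)] If the bits $\xi(Qe)$ are independent with means $p_e$, then $P$ leads to a member of $\cC$ with probability at least $1-\exp(-\lambda h_\cC(P)/2)\ge h_\cC(P)/2$.
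\end{itemize}
\end{lemma}

\begin{proof}
(i) We show $V_\cF\le h_\cC$ by downward induction. If $P$ is sure, no proper extension of $P$ lies in $\cF$, so $V_\cF(P)\le1$. Otherwise $P\notin\cF$ and $h_\cC(P)=\sum_e\omega_eh_\cC(Pe)\ge V_\cF(P)$. Since $V_\cF\le1$, it obeys the recursion of $h_\cF$.

(ii) Let $g(P)$ be the probability in question. It is $1$ if $P\in\cC$. Otherwise different labels $Pe$ and their extensions use disjoint sets of bits. By downward induction,
\[
1-g(P)=\prod_e\big(1-p_e\,g(Pe)\big)\le\exp\Big(-\frac\lambda2\sum_e\omega_eh_\cC(Pe)\Big)\le \exp\Big(-\frac\lambda2 h_\cC(P)\Big).
\]
Finally, $\lambda\ge2$ and $1-\exp(-h)\ge h/2$ on $[0,1]$.
\end{proof}

\subsection{Placement of the Collectors}

Order the vertices by layer, and by node index within a layer. In this order we define a set $\cF_c(y)$ of admissible labels for each source $c$, and declare the vertex $y$ a \emph{collector} or a \emph{relay}. In layer $0$, put $\cF_c((c,0))=\{\varnothing\}$, and let the other sets be empty. At a later vertex $y$, put
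\begin{align*}
\cC_c(y)&=\{Se:\ e\text{ goes from a relay }x\text{ to }y,\ S\in\cF_c(x)\},\\
\cD_c(y)&=\text{the union of }\cF_c(a)\text{ over the collectors }a\text{ that precede }y,\\
\cF_c(y)&=\{S\in\red\cC_c(y):\ |S|\le s,\text{ and no prefix of }S\text{ is sure for }\cD_c(y)\}.
\end{align*}
The last condition stops a copy when its label shows that the value has very probably been collected already. In every layer, $y$ is a collector if
\[
m(y):=\sum_cw_cV_{\cF_c(y)}(\varnothing)\ge\theta ,
\]
and a relay otherwise. The \emph{new mass} $w_i'$ is the sum of $m(a)$ over the collectors $a=(i,t)$. It is zero or at least $\theta$. All these objects are deterministic.

\begin{lemma}\label{lem:total}
For every source $c$ and label $P$, we have $\sum_aV_{\cF_c(a)}(P)\le s+1$, where the sum runs over all collectors.
\end{lemma}

\begin{proof}
Let $V_k$ be the sum over the first $k$ collectors, and let $h_k$ be the function $h$ of the union of their sets $\cF_c(a)$. Then $h_0=0$ and $h_k$ is nondecreasing in $k$. We prove $V_k(P)\le(s+1-|P|)h_k(P)$ for all $k$, by downward induction on $|P|$. If $|P|=s+1$, then $V_k(P)=0$.

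Let $|P|\le s$. If $h_k(P)<1$, then $P$ is not in the union, and
\[
V_k(P)=\sum_e\omega_eV_k(Pe)\le(s-|P|)h_k(P).
\]
If $h_k(P)=1$, let $j$ be the first index with $h_j(P)=1$. The previous case gives $V_{j-1}(P)\le s-|P|$. Collector $j$ adds at most $1$, by Lemma~\ref{lem:label}. Later collectors admit no label with prefix $P$.
\end{proof}

\subsection{Number of Copies}

We describe the flood in a form that also covers an auxiliary experiment in Section~\ref{sec:compose}. Let $\phi_{e,b}$, for edges $e$ and $b=1,2,\dots$, be independent bits with means $p_e$. Independently of these, let $E_0$ be a random set that contains each edge $e$ independently with probability at most $p_e$. In actual operation $E_0$ is empty.

A \emph{run} generates bits $\xi_c(Q)$ for each source $c$, layer by layer. A label is \emph{open} for $c$ if each of its nonempty prefixes $Qe$ has $\xi_c(Qe)=1$ or $e\in E_0$. A \emph{record} at $y$ is a pair $(c,S)$ such that $S\in\cF_c(y)$ is open for $c$. Its mass is $w_c$.

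The records at a relay $x$ are numbered by a fixed rule, which gives different numbers to records of the same source. If $(c,S)$ has number $b$ and $e$ leaves $x$, we set $\xi_c(Se)=\phi_{e,b}$. When this bit is $1$, we say that $e$ \emph{carries} the record. Every other $\xi_c(Qe)$ is a fresh independent bit with mean $p_e$. Since a given source never uses a variable twice, its bits are independent with means $p_e$.

\begin{proposition}\label{prop:good}
With probability at least $1-M^{-30}$ a run is \emph{good}, which means:
\begin{itemize}
\item[(a)] for all $c$ and $y$, each label that is sure for $\cC_c(y)$ or for $\cD_c(y)$ leads, under $\xi_c$, to a member of that set;
\item[(b)] the records at each vertex $y$ have total mass at most $\Lambda\max(\theta,m(y))$;
\item[(c)] each source has at most $\Lambda$ records at any vertex, and at most $(s+1)\Lambda$ records at all collectors together.
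\end{itemize}
\end{proposition}

\begin{proof}
There are at most $M^{14}$ edges, $2M^{28s}$ labels and $2M^6$ pairs $(c,y)$. By Lemma~\ref{lem:label}, (a) fails with probability at most $8M^{28s+6}\exp(-\lambda/2)\le M^{-31}$.

For (b) and (c), let $(\tilde w,\tilde\theta)$ be either $(w,\theta)$, or the indicator of one source together with $\tilde\theta=1$. Let $Y$ be a single vertex or the set of all collectors. Put $V_c^Y=\sum_{y\in Y}V_{\cF_c(y)}$, which is at most $s+1$ by Lemmas~\ref{lem:label} and~\ref{lem:total}, and
\[
Z_k(Y)=\sum_c\tilde w_c\sum_{Q\text{ open for }c,\ |Q|=k}V_c^Y(Q).
\]
Let $\ell_k(Y)$ be the total $\tilde w$-mass of the records in $Y$ whose labels have length $k$. Then $\ell_k(Y)\le Z_k(Y)$, and $Z_0(x)\le\tilde\theta$ at every relay $x$. With $\rho=(s+5)\lambda$, we shall show that
\begin{equation}\label{eq:Z}
Z_k(Y)\le\rho^k\max(\tilde\theta,Z_0(Y)),\qquad 0\le k\le s.
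\end{equation}
Summing over $k$ then gives (b) and (c).

Write $Z_{k+1}(Y)=\sum_eB_e$, where $B_e$ collects the terms whose labels end in $e$. Reveal the variables attached to the edges one edge at a time, in the order of the layers. Given the past, an open label $Q$ extends to an open label $Qe$ with probability at most $2p_e=2\lambda\omega_e$. The recursion for $V$ therefore gives
\[
\sum_e\E[B_e\mid\text{past}]\le2\lambda Z_k(Y).
\]

If $V_c^Y(Qe)>0$, then $Qe$ is a prefix of an admissible label of $c$. By induction on the layers, every such prefix was formed from a label $Q\in\cF_c(x)$ at the tail $x$ of $e$, and $x$ is a relay. Hence $B_e=0$ unless $x$ is a relay, and $B_e\le(s+1)\ell_k(x)$.

Let $\tilde B_e=B_e$ if $\ell_k(x)\le\rho^k\tilde\theta$, and $\tilde B_e=0$ otherwise. This condition is determined by the past, and $0\le\tilde B_e\le\beta:=(s+1)\rho^k\tilde\theta$. Since $\exp(z)\le1+2z$ on $[0,1]$, the exponentials of the partial sums of $(\tilde B_e-2\E[\tilde B_e\mid\text{past}])/\beta$ form a supermartingale. Thus, except with probability $\exp(-\lambda)$,
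\begin{equation}\label{eq:mart}
\sum_e\tilde B_e\le4\lambda Z_k(Y)+\lambda(s+1)\rho^k\tilde\theta .
\end{equation}

There are at most $M^8$ choices of $(\tilde w,Y,k)$. So all the inequalities~\eqref{eq:mart} hold except with probability $M^{-31}$. If they do, and~\eqref{eq:Z} holds at $k$ for all $Y$, then $\tilde B_e=B_e$ for all $e$. Then~\eqref{eq:mart} gives~\eqref{eq:Z} at $k+1$.
\end{proof}

The \emph{end} of a label of $c$ is the head of its last edge, or $(c,0)$ if the label is empty.

\begin{lemma}\label{lem:path}
In a good run, let $P$ be open for $c$ and lead to $S\in\cF_c(y)$. Then there is a path, possibly of length zero, from the end of $P$ to $y$, each edge of which carries a record of $c$.
\end{lemma}

\begin{proof}
We use induction on the layer of $y$, layer $0$ being trivial. By property (a), $S$ leads to some $S'e\in\cC_c(y)$, and so does $P$. If $P=S'e$, its end is $y$. Otherwise $\xi_c(S'e)=1$, and $P$ leads to $S'\in\cF_c(x)$, where $x$ is the tail of $e$. So $e$ carries the record $(c,S')$, and we append $e$ to the path that ends at $x$.
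\end{proof}

\subsection{Implementation with Short Packets}

\begin{proposition}\label{prop:stage}
Let each node $c$ hold a value $z_c$. There is a protocol of $12\lambda\Lambda KLT$ slots, whose packets contain one value and $O(s\ln M)$ further bits, that gives each node $i$ a convex combination $z_i'=\sum_cW_{ic}z_c$. The coefficients depend only on the packet losses. With probability at least $1-M^{-28}$,
\begin{equation}\label{eq:col}
\sum_iw_i'W_{ic}\le\Lambda^2w_c\qquad\text{for all }c.
\end{equation}
\end{proposition}

\begin{proof}
Take $E_0$ empty, and number all the records at a relay consecutively. Index the slots lexicographically by $(t,b,l)$, with $1\le t\le T$, $b\le\Lambda K$ and $l\le L$. In this slot, each relay in layer $t-1$ broadcasts its record number $b$, say $(c,S)$, together with $z_c$. For the $l$th parallel edge $e$, the reception bit plays the role of $\phi_{e,b}$. A vertex $y$ that receives the packet keeps the prefix of $Se$ in $\cF_c(y)$, if there is one.

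In a good run a relay has at most $\Lambda K$ records, by (b), so all of them fit. In other runs any excess is dropped. By (a), the label of every record at a vertex beyond layer $0$ is a prefix of an open member of $\cC_c(y)$. Hence, by induction on the layers, in a good run each vertex holds exactly its records.

Let $X$ be the total mass of the distinct sources that have a record at a collector $a$. Lemma~\ref{lem:label} gives $\E X\ge m(a)/2$. Each source that can contribute has $w_c\le m(a)$. Indeed, if $w_c\ge\theta$, then $(c,0)$ is a collector with $m=w_c$, and $c$ has no labels elsewhere. With our numbering, different sources are independent, so
\[
\E X^2\le(\E X)^2+m(a)\,\E X\le3(\E X)^2 .
\]
The Paley--Zygmund inequality yields $\Pr(X\ge m(a)/4)\ge1/12$.

Perform $12\lambda$ independent runs. Each collector takes the $w$-weighted mean of the values of the distinct sources it has heard. Each node takes the $m$-weighted mean of the results of its collectors. An empty mean is replaced by the old value of the node.

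Except with probability $M^{-28}$, all runs are good and each collector $a$ has heard mass at least $m(a)/4$. By (c), source $c$ then enters at most $12\lambda(s+1)\Lambda$ collectors, with coefficient at most $4w_c/m(a)$ at collector $a$. As $48\lambda(s+1)\le\Lambda$, this proves~\eqref{eq:col}.
\end{proof}

\section{Composition of the Stages}\label{sec:compose}

We now show that every node can average over nearly as many nodes as it would hear by flooding, at any given time scale.

\begin{theorem}\label{thm:fusion}
Let $p_{ij}=p_{ji}$ for all $i,j$, let $r\le M^3$, and let each node hold a value. There is a protocol of at most $\Gamma^Cr$ slots, whose packets contain one value and $O(J^2\ln M)$ further bits, that gives every node a convex combination of the values. The coefficients depend only on the packet losses. With probability at least $1-M^{-20}$, for every $i$, all coefficients at node $i$ are at most $\Gamma^C/\nu_i(r)$.
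\end{theorem}

The difficulty is that a value on its way to $i$ may be stopped because it was collected somewhere else. The next lemma shows that $i$ can hear from those other places. Let $n_i(w,T)$ be the total $w$-mass of the nodes that reach $i$ in $T$ slots.

\begin{lemma}\label{lem:reverse}
Let $p_{ij}=p_{ji}$ for all $i,j$. For every stage, every node $i$ and every $n\ge2\Lambda\theta$,
\[
\Pr\Big(n_i(w',2\Lambda LT)\ge\frac n{2\Lambda}\Big)\ \ge\ \Pr\big(n_i(w,T)\ge n\big)-\frac2M .
\]
\end{lemma}

\begin{proof}
Draw $T$ independent reception matrices $(\phi_{jk}(t))$. For each successful reception, put the first of the $L$ corresponding parallel edges in $E_0$. Let $U$ be the set of sources $c$ with a path in $E_0$ from $(c,0)$ to $(i,T)$. Its mass has the law of $n_i(w,T)$. Consider the run with this $E_0$ in which the records of each source at a relay are numbered $1,2,\dots$ separately.

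The construction of the label sets does not distinguish parallel edges. So each member of $\red\cC_c(y)$ that consists of $s+1$ first edges is one of $L^{s+1}$ members with the same product of weights. By Lemma~\ref{lem:label}(i), the probability that some member of length $s+1$ lies entirely in $E_0$ is at most $(\lambda/L)^{s+1}\le M^{-7}$. There are at most $M^6$ pairs $(c,y)$ beyond layer $0$. Hence, except with probability $2/M$, no such label lies in $E_0$ and the run is good. Assume this from now on.

Let $A$ be the set of collectors $a$ for which some vertex has both a path in $E_0$ to $(i,T)$, and a path to $a$ whose edges each satisfy $\phi_{e,b}=1$ for some $b\le\Lambda$. We claim that every $c\in U$ has a record at $(i,T)$ or at a collector in $A$.

Follow a path in $E_0$ from $(c,0)$ to $(i,T)$, and maintain an admissible label $S$ made of edges of this path, starting with $\varnothing$. Such a label is open. If we arrive at a collector or at $(i,T)$, the claim holds. Otherwise let $e$ be the next edge and $y$ its head, and replace $S$ by the prefix of $Se$ in $\red\cC_c(y)$. By our assumption it has length at most $s$. It is thus admissible at $y$, unless one of its prefixes $P$ is sure for $\cD_c(y)$.

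In that case $P$ is open and, by (a), leads to a member of $\cF_c(a)$ for some collector $a$. So $c$ has a record at $a$. The end of $P$ lies on our path, and Lemma~\ref{lem:path} with (c) shows that $a\in A$. The claim follows. By (b),
\[
\sum_{c\in U}w_c\le\Lambda\theta+\Lambda\sum_{a\in A}m(a).
\]
If $U$ has mass at least $n$, then $\sum_{a\in A}m(a)\ge n/(2\Lambda)$.

The bits $\phi_{e,b}$ with $b\le\Lambda$ form $\Lambda LT$ reception matrices, ordered by $(t,b,l)$. Transpose them, reverse their order, and follow them by the $T$ matrices that define $E_0$. Because $p$ is symmetric, this is again a sequence of independent reception matrices with the correct law, of length at most $2\Lambda LT$. In it, the node of each $a\in A$ reaches $i$: it retraces the second path in the definition of $A$, waits, and then follows the first. These nodes have total new mass at least $\sum_{a\in A}m(a)$.
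\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fusion}]
If $(2\Lambda L)^J>M$, then $\Gamma^C\ge N$ and each node may keep its own value. Otherwise put $T_g=(2\Lambda L)^gr\le M^4$ for $0\le g\le J$. Start with masses $w^{(0)}=\mathbf 1$. For $g=1,\dots,J$, perform a stage with horizon $T_{g-1}$, threshold $K^g$ and masses $w^{(g-1)}$, and call the new masses $w^{(g)}$.

The value of a node $j$ after $g$ stages is said to be of \emph{generation} $g$ if $w_j^{(g)}>0$. In that case $w_j^{(g)}\ge K^g$. If~\eqref{eq:col} holds in all stages, the matrix $W^{(g)}$ of the first $g$ stages satisfies $\sum_jw_j^{(g)}W^{(g)}_{jc}\le\Lambda^{2g}$. So all coefficients of a value of generation $g$ are at most $\Lambda^{2g}/K^g$.

Finally, for $\lambda T_J$ slots, each node broadcasts a value of the highest generation that it has computed or received. At the end it outputs such a value.

Fix $i$, write $\nu=\nu_i(r)$, and choose $g$ with $(2\Lambda K)^g\le\nu<(2\Lambda K)^{g+1}$. Then $g<J$, since $K^J\ge N$. Applying Lemma~\ref{lem:reverse} to the first $g$ stages gives
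\[
\Pr\big(n_i(w^{(g)},T_g)\ge\nu/(2\Lambda)^g\big)\ge\frac12-\frac{2J}M\ge\frac14 .
\]
So, except with probability $(3/4)^\lambda$, node $i$ outputs a value of generation at least $g$. Its coefficients are at most
\[
\frac{\Lambda^{2J}}{K^g}\le\frac{K(2\Lambda^3)^J}{\nu}\le\frac{\Gamma^C}{\nu}.
\]
The total failure probability is at most $JM^{-28}+N(3/4)^\lambda\le M^{-20}$. The total duration is at most $\Gamma^Cr$, by~\eqref{eq:par}.
\end{proof}

\section{Performance Analysis}\label{sec:perf}

We begin with a lower bound, obtained by the standard two-point method.

\begin{proposition}\label{prop:lower}
For any reception probabilities and every node $i$, $R_i^*\ge\Psi_i/27$.
\end{proposition}

\begin{proof}
Let $f(r)=\sigma^2/(r\nu_i(r))$ and $a^2=\min(\Delta^2r^2,f(r))$. For $t\ge r$, consider the two admissible signals $d(t')=\pm a(1-(t-t')/r)_+$, $t'\le t$. They differ only in the last $r$ slots.

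With probability at least $1/2$, at most $\nu_i(r)$ nodes reach $i$ in these slots. The measurements that can influence $x_i(t)$ then have mean vectors at distance at most $2a\sqrt{r\nu_i(r)}\le2\sigma$ under the two signals. Every test of the sign thus errs with average probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. Therefore $R_i^*\ge0.075\,a^2$.

Let $r_0$ be the least $r\geq 1$ with $\Delta^2r^2\ge f(r)$. Use the bound at $r_0$ and, if $r_0>1$, at $r_0-1$. This gives $\Psi_i\le\Delta^2(r_0-1)^2+f(r_0)\le27R_i^*$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:problem}, let the links be $\kappa$-reciprocal, let $1\le J\le\sqrt{\ln M}$ be an integer, and let $\Gamma=M^{1/J}(\ln M)^{J^3}$. There is an estimator with packets of $O(J^2\ln M)$ bits such that
\[
\frac{\Psi_i}{27}\ \le\ R_i^*\ \le\ R_i\ \le\ \kappa^2\,\Gamma^C\,\Psi_i\qquad\text{for all nodes }i .
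\]
\end{theorem}

\begin{proof}
We first ignore quantization. Let $r_i$ attain the minimum in~\eqref{eq:Psi}. Since $\Psi_i\le\sigma^2$, we have $r_i\le M+1$.

One field of every packet contains the current measurement of the sender. If $r_i=1$, node $i$ averages the current measurements it receives, including its own. With $\mu=\sum_{j\ne i}p_{ij}$, its risk is
\[
\sigma^2\,\E\frac1{n_i(1)}=\sigma^2\int_0^1\prod_{j\ne i}(q_{ij}+p_{ij}z)\,dz\le\frac{\sigma^2}{\max(1,\mu)}\le\frac{4\sigma^2}{\nu_i(1)}=4\Psi_i .
\]
The integral formula is the one used in~\cite{source}. The last inequality holds because $\nu_i(1)\le2(1+\mu)$, by Markov's inequality.

Receivers discard the rest of the packet at random, so that its reception probability becomes $\min(p_{ij},p_{ji})$. By reciprocity, a link of this symmetric network delivers within $\kappa$ slots with probability at least $p_{ij}$. Its medians therefore satisfy $\tilde\nu_i(\kappa r)\ge\nu_i(r)$.

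On the symmetric network, for each power of two $r\le4M$, execute the protocol of Theorem~\ref{thm:fusion} repeatedly with horizon $\kappa r$. The $O(\ln M)$ protocols take turns slot by slot. At the start of an execution, the value of a node is the mean of its last $r$ measurements.

If $r_i\ge2$, node $i$ outputs the last completed result for the power of two $r\in[r_i,2r_i)$. Notice that $r\le4(r_i-1)$. The output is a convex combination of measurements at most $\kappa\Gamma^Cr$ slots old, and its coefficients are independent of the noise. The sum of the squares of convex coefficients is at most the largest of them. Hence
\[
R_i\le(\kappa\Gamma^Cr\Delta)^2+\frac{\sigma^2}r\Big(\frac{\Gamma^C}{\nu_i(r)}+M^{-20}\Big)\le\kappa^2\Gamma^C\Psi_i .
\]

To obtain finite packets, clip the measurements to $[-2M\sigma,2M\sigma]$, and round each newly computed value to a multiple of $\sigma/M^2$. A value then takes $O(\ln M)$ bits. All operations are convex combinations, and at most $J+1$ roundings occur in succession. So rounding changes an output by at most $(J+1)\sigma/M^2$. By convexity, clipping changes it in mean square by at most $\E(|v_i(t)|-M\sigma)_+^2\le\sigma^2\exp(-M^2/2)$. Both effects are absorbed, because $\Psi_i\ge\sigma^2/M^2$.
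\end{proof}

\begin{corollary}
Let the links be $\kappa$-reciprocal. For each fixed $\varepsilon>0$ and all large $M$, packets of $O_\varepsilon(\ln M)$ bits suffice for $R_i\le\kappa^2M^\varepsilon R_i^*$ at all nodes. Packets of $O(\ln^{3/2}M)$ bits suffice for
\[
R_i\le\kappa^2\exp\big(C(\ln M)^{3/4}(\ln\ln M)^{1/4}\big)R_i^*\qquad\text{at all nodes.}
\]
\end{corollary}

\begin{proof}
Take $J$ to be a large constant, or $J=\lceil(\ln M/\ln\ln M)^{1/4}\rceil$.
\end{proof}

For comparison, consider the linear filters
\begin{equation}\label{eq:filter}
\mathbf x(t)=\mathbf K(t)\mathbf x(t-1)+\mathbf H(t)\mathbf u(t),\qquad \mathbf x(0)=\mathbf u(0),\qquad\|\mathbf K(t)\|\le1,
\end{equation}
whose matrices may depend on time and on the losses, but not on the measurements. This class contains the filter of~\cite{source} when its weights are computed from the exact covariances.

\begin{proposition}\label{prop:filter}
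If each row of $\mathbf H(t)$ has at most $D$ nonzero entries and $\Delta\sqrt D\le\sigma$, then the filter~\eqref{eq:filter} has $\frac1N\sum_iR_i\ge\sigma\Delta/(25\sqrt D)$.
\end{proposition}

\begin{proof}
Let $R>\frac1N\sum_iR_i$. For all large $t$, the contribution of the newest noise gives $\sigma^2\E\|\mathbf H(t)\|_F^2\le NR$. Hence $\E\|\mathbf H(t)\mathbf 1\|\le\sqrt{DNR}/\sigma$.

Put $k=\lceil(\sigma/(\Delta\sqrt D))^{1/2}\rceil$. Take the signal that is zero up to time $t-k$ and then rises with slope $\Delta$ to $k\Delta\le2\sigma$. Since $\|\mathbf K\|\le1$, we have $\|\E\mathbf x(t)\|\le k^2\Delta\sqrt{DNR}/\sigma\le4\sqrt{NR}$. Also $\|\E\mathbf x(t)-k\Delta\mathbf 1\|\le\sqrt{NR}$. Thus $k\Delta\le5\sqrt R$, which gives the claim.
\end{proof}

\begin{example}
Consider the nearest-neighbor Cayley graph of $\mathbb Z_n^k$, with fixed dimension $k$ and fixed reception probability $p>0$. Let $\sigma=1$ and $n=\lceil1/\Delta\rceil$, and let $\Delta\to0$. A node at distance at most $pr/4$ reaches $i$ in $r$ slots with probability at least $3/4$, and no node at distance above $r$ does. So $\nu_i(r)$ is of order $r^k$ for $r\le n$, and $\Psi_i$ is of order $\Delta^{2(k+1)/(k+3)}$.

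For $k=2$, our estimator has risk at most $\Delta^{6/5-o(1)}$. Every filter~\eqref{eq:filter} that uses the measurements of neighbors has average risk at least of order $\Delta$. The best horizon is of order $\Delta^{-2/5}$, whereas crossing the network takes of order $\Delta^{-1}$ slots.
\end{example}

\section{Networks with One-Way Links}\label{sec:oneway}

Symmetry was needed only in Lemma~\ref{lem:reverse}. We show next that without reciprocity no estimator, linear or not, has the guarantee of Theorem~\ref{thm:main}. The exponent has not been optimized.

\begin{theorem}\label{thm:oneway}
For infinitely many $N$, with $M=N$, there are reception probabilities, a value $\Delta\ge\sigma/N$ and a set of nodes with the following properties. Every node of the set has $R_i^*\le5\Delta^2$. Every estimator with packets of at most $N^{1/190}$ bits has $R_i\ge N^{1/190}\Delta^2$ at some node of the set.
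\end{theorem}

\begin{proof}
\emph{The network.} Let $\sigma=1$, let $q$ be a large prime, and put $\Delta^2=q^{-31}$. There are three kinds of nodes.
\begin{itemize}
\item The \emph{leaves} are the points $(x,y)\in\mathbb F_q^{26}\times\mathbb F_q^6$. They hear no other node.
\item The \emph{hubs} are the affine maps $f:\mathbb F_q^{26}\to\mathbb F_q^6$. Hub $f$ hears each leaf $(x,f(x))$ with probability $p$, where $(1-p)^q=1/2$.
\item The \emph{sinks} are the pairs $(f_0,\alpha)$ of a hub and a nonconstant affine function $\alpha:\mathbb F_q^{26}\to\mathbb F_q$. This sink hears, without loss, the $q^6$ hubs $f_0+\alpha y$, $y\in\mathbb F_q^6$.
\end{itemize}
There are no other links, and $q^{162}\le N\le q^{190}$. The set in the theorem consists of the sinks.

For a given sink, the $q^{25}$ leaves $(x,f_0(x))$ with $\alpha(x)=0$ form its \emph{core}. They are linked to all its hubs. Each leaf with $\alpha(x)\ne0$ is linked to exactly one of its hubs. Since $p\ge1/(2q)$, the number of the latter leaves that reach the sink in two slots is binomial with mean at least $q^{31}/4$. Averaging their measurements and that of the sink gives $R_i^*\le\Delta^2+4q^{-31}=5\Delta^2$.

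\emph{Two signals.} Fix an estimator with packets of at most $q$ bits, a time $t\ge q$, and the signals $d(t')=\tau\Delta(q-t+t')_+$ for $t'\le t$, where $\tau=\pm1$. Call the last $q$ slots the window. The projection of the window measurements of a node on the normalized ramp is $\mathcal N(\tau\mu,1)$, with $\mu^2\le q^3\Delta^2=q^{-28}$.

The following data have the same law under both signals: everything before the window, the measurements orthogonal to the ramp, the private randomness, and the absolute value $A_j$ of the projection at each leaf $j$. We reveal them to the sinks and condition on them. With probability $1-o(1)$ all $A_j\le\ln q$, and we assume this.

The packets of leaf $j$ are now determined by the sign $\epsilon_j$ of its projection, which is positive with probability $1/(1+\exp(-2\tau\mu A_j))$. Put $\eta=q^{-9}$. We may write
\[
\epsilon_j=\sgn(\chi_j+\eta G_j),\qquad \chi_j\sim\mathcal N(\tau\beta_j,1-\eta^2),\qquad G_j\sim\mathcal N(0,1),
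\]
with independent variables and $0\le\beta_j\le\beta:=C\mu\ln q$. For a hub or a sink $j$, let $\chi_j$ be its projection and $\beta_j=\mu$.

In the window, hub $f$ sends a string $Y_f$ of at most $q^2$ bits. Given $\chi$ and the signs, these strings are independent. A sink observes its own projection and the strings of its hubs. Denote this observation by $O$.

\emph{Smoothing.} Fix a hub $f$ and its projection $\chi_f$. Let $\mathbf r(\epsilon)$ be the vector of square roots of the probabilities of the values of $Y_f$, given the signs. For a leaf $j$ linked to $f$, let $b_j$ indicate that some packet of $j$ arrives at $f$ in the window. These are independent fair bits. So for every $\epsilon$, their mutual informations with $Y_f$ satisfy $\sum_jI(b_j;Y_f)\le q^2$.

Define $\mathbf r_j(\epsilon)$ as $\mathbf r(\epsilon)$, but conditionally on $b_j=0$. It does not depend on $\epsilon_j$. The squared Hellinger distance is at most the Kullback--Leibler divergence, so $\|\mathbf r-\mathbf r_j\|^2\le2I(b_j;Y_f)$. Writing $\Var_j$ for the variance in $\epsilon_j$ alone, summed over coordinates, we obtain
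\[
\sum_j\E\Var_j\mathbf r\le2q^2 .
\]

Consider the modified system in which each hub $f$ is sent the packets corresponding to the signs $\tilde\epsilon_{fj}=\sgn(\chi_j+\eta G_{fj})$, with new independent standard normal variables $G_{fj}$. The signs $\epsilon_j$ and $\tilde\epsilon_{fj}$ have the same nearly uniform law, and differ with probability $O(\eta)$. Their correlation is therefore at least $1-C\eta$. Expanding $\mathbf r$ in the orthonormal product basis of the signs gives
\[
\E\|\mathbf r(\epsilon)-\mathbf r(\tilde\epsilon_f)\|^2\le2\sum_S\big(1-(1-C\eta)^{|S|}\big)\|\hat{\mathbf r}(S)\|^2\le C\eta\sum_j\E\Var_j\mathbf r\le C\eta q^2 .
\]
The squared Hellinger distance is subadditive over the $q^6$ conditionally independent strings of a sink, and $\eta q^8\to0$. So the modification changes the law of $O$ by $o(1)$ in total variation, under either signal.

\emph{Fisher information.} We work in the modified system, and let $\tau$ range over $[-1,1]$. Let $P_f(\cdot\mid\chi)$ be the law of $Y_f$ given $\chi$. In the coordinates of the leaves linked to $f$,
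\[
\nabla\ln P_f(Y_f\mid\chi)=\eta^{-1}\,\E[G_f\mid Y_f,\chi].
\]
Let $\mathbf F_f(\chi)$ be the conditional covariance of this vector. The mean of a standard normal vector, given an event of probability $\pi$, has squared norm at most $2\ln(1/\pi)$. As in~\cite{bho}, averaging over the values of $Y_f$ gives
\begin{equation}\label{eq:trace}
\operatorname{tr}\mathbf F_f(\chi)\le2q^2/\eta^2=2q^{20}.
\end{equation}

Put $s_j=(\chi_j-\tau\beta_j)/\Var\chi_j$. The score of $O$ with respect to $\tau$ is $\E[\sum_j\beta_js_j\mid O]$, where $j$ runs over the sink, its hubs and their leaves. For a leaf, Gaussian integration by parts gives $\E[s_j\mid O]=\E[\sum_f\partial_j\ln P_f\mid O]$, where $f$ runs over the hubs of the sink. For a leaf $j=(x,y)$, split its coefficient as
\[
\beta_j=q\beta_j1_{\{\alpha(x)=0\}}+z_j,\qquad z_j=\beta_j\big(1-q\,1_{\{\alpha(x)=0\}}\big).
\]
The score is then the conditional expectation, given $O$, of
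\[
q\sum_{j\text{ in the core}}\beta_js_j\ +\ \mu\sum_{j\text{ the sink or one of its hubs}}s_j\ +\ \sum_fz^T\nabla\ln P_f .
\]
The $s_j$ are independent and centered. Given $\chi$, the terms of the last sum are independent and centered. So the Fisher information of $O$ satisfies
\[
\mathcal I(\tau)\le2\beta^2(q^{27}+q^6+1)+\sum_f\E\,z^T\mathbf F_fz .
\]

Now choose the sink uniformly at random. For each $y$, the hub $f_0+\alpha y$ is uniform and independent of $\alpha$. If $\alpha$ were uniform over all affine functions, its values would be uniform and pairwise independent. The entries of $z$ on the leaves of a given hub would then be centered and uncorrelated, with variance at most $q\beta^2$. Excluding the constant functions at most doubles the mean of a nonnegative quantity.

The matrix $\mathbf F_f$ does not depend on the sink. By~\eqref{eq:trace}, the last sum thus has average at most $q^6\cdot2q\beta^2\cdot2q^{20}$. Altogether, the average of $\mathcal I(\tau)$ over the sinks is $O(\beta^2q^{27})=O((\ln q)^2/q)$.

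The total variation distance between the laws of $O$ at $\tau=\pm1$ is at most $\frac12\int_{-1}^1\sqrt{\mathcal I(\tau)}\,d\tau$. Its average over the sinks is therefore $o(1)$, in the modified system and hence in the true one. On average, a sink misjudges the sign of $d(t)=\pm q\Delta$ with probability at least $1/2-o(1)$, uniformly in $t$. So some sink has $R_i\ge q^2\Delta^2/3\ge q\Delta^2$. Since $q\ge N^{1/190}$, the theorem follows.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For independent packet losses with known symmetric probabilities, the minimax tracking error of a node is determined, up to a subpolynomial factor, by the number of nodes it typically hears at each time scale. One estimator with short packets attains this error at all nodes together, up to the same factor. With one-way links, short packets can cost a polynomial factor even when the network is known.

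We have not determined whether the subpolynomial factor can be reduced to a power of $\ln M$ or to a constant. Other open points are a fast distributed computation of the labels and collectors when the probabilities are unknown, and the extension to losses with memory.

\begin{thebibliography}{99}
\bibitem{source} C.~Fischione, A.~Speranzon, K.~H. Johansson, and A.~Sangiovanni-Vincentelli, ``Distributed estimation over wireless sensor networks with packet losses,'' arXiv:0810.3715, 2008.
\bibitem{jsac} A.~Speranzon, C.~Fischione, K.~H. Johansson, and A.~Sangiovanni-Vincentelli, ``A distributed minimum variance estimator for sensor networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.
\bibitem{kar} S.~Kar and J.~M.~F. Moura, ``Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs,'' arXiv:1011.1677, 2010.
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
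\bibitem{shah} S.~Shahrampour and A.~Jadbabaie, ``Distributed online optimization in dynamic environments using mirror descent,'' arXiv:1609.02845, 2016.
\bibitem{cohen} E.~Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol.~55, 1997.
\bibitem{mas} D.~Mosk-Aoyama and D.~Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{ap} B.~Awerbuch and D.~Peleg, ``Sparse partitions,'' in \emph{Proc. FOCS}, 1990.
\bibitem{carp} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{raz} A.~A. Razborov, ``Lower bounds on the monotone complexity of some Boolean functions,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~281, 1985.
\bibitem{ross} B.~Rossman, ``The monotone complexity of $k$-clique on random graphs,'' \emph{SIAM J. Comput.}, vol.~43, 2014.
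\bibitem{dh} K.~Dasaratha and K.~He, ``Aggregative efficiency of Bayesian learning in networks,'' arXiv:1911.10116.
\bibitem{ko} F.~Kuhn and R.~Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{Proc. DISC}, 2011.
\bibitem{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\end{thebibliography}

\end{document}
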